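# Towers of Hanoi in a River: Limits on Approximating the Pareto Frontier of Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2018) approximate the Pareto frontier of $m$ objectives on an $n$-node binary tree with bounded rewards in time $O((n/\epsilon)^{2m})$. We ask how far the exponent of $1/\epsilon$ can fall when $m$ is fixed and any polynomial in $n$ is allowed. For the full frontier, standard tools place it between $m-1$ and $m$. Our main results concern the weaker goal of approximating weighted sums of the objectives. For every $m\ge4$ and $\delta>0$, we construct paths with at most $\epsilon^{-\delta}$ nodes on which approximating all weighted sums requires $\epsilon^{-(m-3)/2+\delta}$ policies. This bound is unconditional, and $O((n/\epsilon)^{(m-1)/2})$ policies always suffice. A single weighted sum can be approximated with any exponent above $(m-1)/2$, while an exponent below $(m-3)/2$ would give an exponential improvement over exhaustive search for the satisfiability of polynomial-size branching programs. Our networks use edges whose two states favor different objectives, and their near-optimal policies are forced to play the Tower of Hanoi.

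## 1 Introduction

Planning problems with several objectives are commonly summarized by an approximate Pareto frontier. Motivated by hydropower planning in the Amazon, Wu et al. (2018) gave a fully polynomial-time approximation scheme (FPTAS) for a general model on trees, in which the decision at an edge scales everything upstream of it. Later work made this dynamic program (DP) much faster in practice (Gomes-Selman et al. 2018; Grimson et al. 2024). We know of no published lower bound for the model beyond NP-hardness.

An obvious way to save time is to ask only for policies that nearly maximize weighted sums of the objectives. Such policies form an approximate *convex* Pareto set (Diakonikolas and Yannakakis 2008). For additive objectives this removes the dependence on $\epsilon$: a weighted sum is maximized edge by edge, and $O(n^{m-1})$ policies serve all weights. Lower bounds for multidimensional knapsack (e.g., Doron-Arad, Kulik, and Manurangsi 2024) therefore do not apply. Neither do lower bounds for approximating arbitrary convex bodies, since our body must come from a small tree. The closest work on multiplicative decisions that we know is that of Wu and He (2020). They study exact extreme points for products of general matrices and prove NP-hardness in unbounded dimension.

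**Our contributions:** 1) We prove an unconditional lower bound on the size of approximate convex Pareto sets, even on paths. 2) We obtain the same exponent for the time to approximate one weighted sum, by a reduction from branching-program satisfiability. 3) Using known tools, we give upper bounds within an additive 1 of these exponents, and do the same for the full frontier. The table lists exponents of $1/\epsilon$ for fixed $m\ge4$, on binary trees with bounded rewards, ignoring polynomial factors in $n$.

| Quantity | From Wu et al. | Upper bound | Lower bound |
|---|---|---|---|
| Pareto set, size | $m$ | $m-1$ | $m-1$ |
| Pareto set, time | $2m$ | $m$ | $m-1$ |
| Convex Pareto set, size | $m$ | $(m-1)/2$ | $(m-3)/2$ |
| One weighted sum, time | $2m$ | $(m-1)/2$ | $(m-3)/2$, conditional |

Refutations of the Exponential Time Hypothesis were announced in 2026 (see the discussion in Alman et al. 2026), and we do not rely on it. The conditional entry assumes that there is no $\delta>0$ for which branching programs with $\nu$ variables and arbitrary polynomial size can be tested for satisfiability in time $O(2^{(1-\delta)\nu})$. Assumptions of this kind were proposed by Abboud et al. (2016).

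The main difficulty is that a small network must process its weights digit by digit. To reach the second digit it has to cancel the first, but an optimal edge does the opposite: it favors the objective that is already heavier. We cancel a digit by moving it to another objective. This works when no more significant digit is stored in either objective, which is the rule of the Tower of Hanoi.

The next sections define the model, give the upper bounds, build the network, and derive the lower bounds.

## 2 Problem Statement

**Networks:** As in the analysis of Wu et al., the network is a rooted binary tree with $n$ nodes. A policy $\pi$ sets each edge *on* or *off*. For objective $i$, an edge has passage probability $p^i\in[0,1]$ when on and $q^i\in[0,1]$ when off. Let $P^i_v(\pi)$ be the product of these probabilities from the root to $v$. The values to be maximized are
$$z^i(\pi)=\sum_v P_v^i(\pi)\,r_v^i,\qquad i=1,\dots,m.$$
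A *passage objective*, such as sediment, has fixed rewards $r_v^i$. An *additive objective*, such as energy, has $p^i=q^i=1$, and $r_v^i$ may depend on the state of the edge entering $v$. (Wu et al. credit that amount to the parent, which gives the same total.) Throughout, $m\ge2$ is fixed, and we adopt their assumption on rewards.

**Assumption 1.** All rewards lie in $[1,C]$ for a constant $C$.

**Definition 1.** A set $S$ of policies is an *$\epsilon$-Pareto set* if for every $\pi$ some $\pi'\in S$ has $z(\pi')\ge(1-\epsilon)z(\pi)$ in all coordinates.

**Definition 2.** A policy $\pi$ is *$\epsilon$-optimal* for weights $\lambda\in\mathbb R^m_{\ge0}$ if $\langle\lambda,z(\pi)\rangle\ge(1-\epsilon)\max_{\pi'}\langle\lambda,z(\pi')\rangle$. An *$\epsilon$-convex Pareto set* contains an $\epsilon$-optimal policy for every $\lambda$.

**Example:** Policies with values $(10,2)$, $(2,10)$ and $(5,5)$ are all Pareto optimal, but the first two already form a convex Pareto set.

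**Scope:** Our lower bounds concern the general model, in which an edge can have $p^i>q^i$ and $p^j<q^j$, as when choosing between two dam designs. If $p\le q$ in every passage objective, as in the Amazon instances, each weighted sum is supermodular. It can then be maximized in polynomial time (Grötschel, Lovász, and Schrijver 1981).

## 3 Dynamic Programming and Rounding

Both upper bounds use the idea of Wu et al. of charging the rounding error at a node to its reward. Running times in this section count arithmetic operations, and $\odot$ is the coordinatewise product.

**Theorem 1.** Under Assumption 1, an $\epsilon$-Pareto set of size $O((n/\epsilon)^{m-1})$ can be computed in expected time $\tilde O(n(n/\epsilon)^m)$. Some paths with $O(\log(1/\epsilon))$ nodes require $\tilde\Omega(\epsilon^{-(m-1)})$ policies.

**Proof.** Let $Y_u=\{0\}$ at a leaf. For each child $v$ of an inner node $u$, form the vectors $p\odot(r_v+y)$, where $y\in Y_v$ and $(p,r_v)$ ranges over the two edge states. Round them down to multiples of $\epsilon/2$, and let $Y_u$ be the sumset over the children. The loss at $u$ is at most $\epsilon r_u^i$, so the total loss for a policy is at most $\epsilon z^i$.

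Each sumset lies in a grid of $O((n/\epsilon)^m)$ points and is computed by a fast Fourier transform. Witnesses cost a further polylogarithmic factor by the method of Seidel (1995): subsample one summand at rates $2^{-j}$ and convolve with its indices as weights. At the root, keep the best last coordinate for each value of the others.

For the lower bound, take a path with edges $(i,j)$ for $i<m$ and $1\le j\le k$, and additive objectives with base reward 1. Edge $(i,j)$ adds $2^{-j}$ to $z^i$ when on and to $z^m$ when off. The $2^{(m-1)k}$ value vectors are distinct and have equal sums, so each exceeds any other by at least $2^{-k}$ in some coordinate. All are needed when $\epsilon=2^{-k}/(4n)$. ∎

For $m=2$, Gokaj et al. (2026) give a faster approximate merge. For weighted sums we use two results in fixed dimension $m$.

- Every finite set has a subset of $O(\rho^{-(m-1)/2})$ points that keeps a $1-\rho$ fraction of its width in every direction (Agarwal, Har-Peled, and Varadarajan 2004; see also Arya, da Fonseca, and Mount 2018).
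- Let $A,B$ be full-dimensional polytopes given by $N$ points, and fix $\delta>0$. In time $O(N\log(1/\rho)+\rho^{-(m-1)/2-\delta})$ one can compute $O(\rho^{-(m-1)/2})$ points whose hull contains $A+B$ and is at most $1+\rho$ times as wide in every direction (Arya, da Fonseca, and Mount 2018, Theorem 2).

**Theorem 2.** Under Assumption 1, there is an $\epsilon$-convex Pareto set of size $O((n/\epsilon)^{(m-1)/2})$. For every fixed $\delta>0$, an $\epsilon$-optimal policy for given weights can be found in time $O(n(n/\epsilon)^{(m-1)/2+\delta})$.

**Proof.** Every policy has $\|\lambda\|_1\le\langle\lambda,z\rangle\le Cn\|\lambda\|_1$. The first result, with $\rho=\epsilon/(Cn)$, gives the size bound.

For the algorithm, write $\langle\lambda,U\rangle=\max_{y\in U}\langle\lambda,y\rangle$, and put $U_u=\{0\}$ at leaves. For a child $v$ of $u$, let $A_v$ be the convex hull of the two sets $p\odot(r_v+U_v)$. Add the cube $[0,\epsilon/4]^m$ to each $A_v$, and let $U_u$ approximate their sum by the second result. (A missing child contributes just the cube.) All diameters are $O(n)$, so a suitable $\rho=\Theta(\epsilon/n)$ gives, for all $\lambda\ge0$,
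$$0\le\langle\lambda,U_u\rangle-\sum_v\langle\lambda,A_v\rangle\le\epsilon\|\lambda\|_1 .$$
Now descend from the root. At $u$, the weights are $\lambda_u=\lambda\odot P_u(\pi)$. Give each edge $uv$ the state attaining $\langle\lambda_u,A_v\rangle$. Summing the inequalities shows that the optimum exceeds $\langle\lambda,z(\pi)\rangle$ by at most $\epsilon\sum_u\|\lambda_u\|_1\le\epsilon\langle\lambda,z(\pi)\rangle$. ∎

## 4 A Network That Plays the Tower of Hanoi

Fix $m\ge4$ and $k\ge1$, and put $d=m-1$ and $\kappa=k(m-3)$. We build a path of $O(L^4)$ nodes whose near-optimal policies store $\kappa$ digits in base $L$, at accuracy $\epsilon=L^{-2k-22}$. Each digit is carried by a disk, and each of $d$ passage objectives is a peg. Smaller disks carry more significant digits.

### 4.1 The Game

For each size $\ell=1,\dots,k$ there are $d-2$ disks, initially one on each of the pegs $1,\dots,d-2$. A disk is *free* if all other disks on its peg are larger. A free disk may be *tapped*, which leaves it in place, or *moved* to a peg holding only larger disks.

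**Proposition 1.** From any position, any two pegs $i,j$ can be cleared of all disks of size at most $\ell$ by moving only such disks.

**Proof.** Use induction on $\ell$, the case $\ell=0$ being empty. Suppose $i$ holds a disk of size $\ell$. Two pegs have no disk of that size, so one of them, $j'$, differs from $i$ and $j$. Clear $i$ and $j'$ of smaller disks and move the disk to $j'$. Treat $j$ likewise, then clear $i$ and $j$ of smaller disks. ∎

**The schedule:** In *phase* $\ell=1,\dots,k$, we free and tap each disk of size $\ell$, moving only smaller disks. In a *final phase*, we tap each disk once more, at a time when peg $d$ is empty. To arrange this, first empty pegs $d-1$ and $d$, then clear the smaller disks from peg $d$ and from the peg of the chosen disk. These last taps are the *probes*.

A tap is one *step* and touches one peg. A move is three consecutive steps, each touching both pegs. Number the steps $1,\dots,G$. For a step $g$, let $g^-$, $g^+$ and $g^\circ$ be the previous, next and first step of the same disk. The first step of a disk of size $\ell$ is its tap in phase $\ell$.

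A *visit* of a disk to a peg runs from the first step of the move that brings it there to the last step of the move that takes it away. The *initial* visit starts with the game, and the last visit lasts to the end. The rules give the following property.

> **(V)** During a visit of disk $D$ to peg $i$, any step of another disk that touches $i$ belongs to a disk strictly smaller than $D$.

### 4.2 A Quadratic Form That Ties Steps Together

Each disk has a position in $\mathbb R^d$. At rest on peg $i$, its position is $be_i$ for an integer $b$, initially 0. A tap increases $b$ by one. A move from $i$ to $j$ follows the route
$$be_i\ \to\ 2be_i-\tau e_j\ \to\ 3be_i+be_j\ \to\ 11be_j .$$
Let $t_g$ be the position after step $g$, and let $a_g=t_g-t_{g^-}$, where $t_{g^-}=0$ for a first step.

Let $R_g=K^{-g}$ for a large integer $K$, with $R=0$ for a step that does not exist. In this subsection, implied constants do not depend on $K$. Each move has its own $\tau$, defined by
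$$\sum_g (R_g-R_{g^+})\,t_g^j=0, \tag{1}$$
where $g$ ranges over the disk's steps in the visit that the move begins. If $g$ is the first of these, its term is $-\tau(K^{-g}-K^{-g-1})$. The other terms are nonnegative and sum to $O(K^{-g-1})$. Hence $0\le\tau\le1/2$ for large $K$. Summation by parts turns (1) into
$$\sum_g R_g\,a_g^j=0. \tag{2}$$
Every step other than a first step satisfies
$$\langle a_g,t_{g^-}\rangle\ge1. \tag{3}$$
Indeed, $b\ge1$, and the product is $b$ for a tap and $b^2$, $2b^2-\tau(b+\tau)$, $b^2$ for the steps of a move.

Fix a size, and let $g,h$ range over the steps of disks of that size. Define $M_{gh}=R_{\max(g,h)}\langle a_g,a_h\rangle$, $\mu_g=\sum_hM_{gh}$, and
$$Q(v)=\sum_{g<h}M_{gh}(v_g-v_h)^2=\sum_g\mu_gv_g^2-v^\top Mv .$$

**Proposition 2.** For large $K$ there is $c>0$ such that $\mu_g\ge c$ for all $g$ and $Q(v)\ge c\sum_g(v_g-v_{g^\circ})^2$. Moreover, $Q(v)=0$ if $v$ is constant on the steps of each disk.

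**Proof.** We first show that $\sum_{h\in D}M_{gh}=0$ when $g$ is not a step of disk $D$. Let $g$ touch peg $i$. By (V), each visit of $D$ to $i$ ends before $g$ or begins after $g$. A visit of the first kind contributes $a_g^iR_g\sum_ha_h^i=0$, since coordinate $i$ of the position starts and ends at zero. A visit of the second kind contributes $a_g^i\sum_hR_ha_h^i=0$ by (2).

It follows that $\mu_g=K^{-g}\langle a_g,t_g\rangle+O(K^{-g-1})$. This is positive for large $K$, because $\langle a_g,t_g\rangle=\|a_g\|^2+\langle a_g,t_{g^-}\rangle\ge1$. It also follows that $\operatorname{diag}(\mu)-M$ annihilates the indicator vector of each disk. This proves the last claim and lets us assume that $v$ vanishes at all first steps.

For the other steps $h$, put $\Delta_h=v_h-v_{h^-}$. Write $Q=\sum_hK^{-h}Q_h$, where $Q_h=\sum_{g<h}\langle a_g,a_h\rangle(v_g-v_h)^2$. Each $Q_h$ is a quadratic form with bounded coefficients in the variables $\Delta_g$, $g\le h$. The coefficient of $\Delta_h^2$ in $Q_h$ is $\langle\sum_{g<h}a_g,a_h\rangle$. The other disks of this size rest on pegs that $h$ does not touch, so this equals $\langle t_{h^-},a_h\rangle\ge1$.

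Substitute $\Delta_h=K^{h/2}\xi_h$. Every other monomial of $K^{-h}Q_h$ contains an index below $h$, so its coefficient becomes $O(K^{-1/2})$. Hence $Q\ge(1-O(K^{-1/2}))\|\xi\|^2$, which is positive definite for large $K$. ∎

We now fix $K$. From here on, $L$ is a large power of two, and implied constants depend only on $m$ and $k$.

### 4.3 Construction of the Path

The construction takes a function $f_D:\{0,\dots,L-1\}\to\{0,1\}$ for each disk, with $f_D(0)=0$. Put
$$W=K^GL^4,\qquad s_\ell=L^{-4}(L\log_2L)^{-\ell},\qquad \gamma=s_kL^{-7}.$$

**Edges and rewards:** For each step $g$ in order, the path has $L-1$ *switches* $(g,1),\dots,(g,L-1)$, followed by $W(R_g-R_{g+1})\ge L^4$ *idle* edges that pass everything. One last edge is the *gate*.

Objectives $1,\dots,d$ are passage objectives with unit rewards. Objective $m$ is additive. It gives each node reward 2, plus the *gain* of the entering edge if that edge is on. Idle edges have no gain. We study $Z=z^1+\dots+z^m$.

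Let $x$ be the 0/1 vector of switch states. A disk is *legal with digit $u$* if, in each of its steps, exactly the first $u$ switches are on. A policy is *legal* if all disks are. Let $x^{D,u}$ be the vector in which $D$ is legal with digit $u$ and all other switches are off.

**Switches:** Let $g$ be a step of a disk $D$ of size $\ell$. Switch $(g,j)$ has
$$q^i=q:=1-L^{-4},\qquad p^i=q\,(1+\alpha^i_{g,j}),\qquad 1+\alpha^i_{g,j}=\frac{1+s_\ell t^i_{g,j}}{1+s_\ell t^i_{g^-,j}} .$$
Here $t_{g,j}$ is $t_g$ with each $\tau$ replaced by a nearby number $\tau_j$, chosen by induction on $j$ as follows.

Passing from $x^{D,j-1}$ to $x^{D,j}$ multiplies $P^i$ by $1+s_\ell t^i_{g,j}$ at the nodes between switches $(g,j)$ and $(g^+,j)$. (If $g^+$ does not exist, these nodes extend to the gate.) Before the change, $P^i$ sums to $W(R_g-R_{g^+}+O(L^{-3}))$ over those nodes. For each non-initial visit, we choose $\tau_j$ to solve (1) with these exact sums as coefficients. Then $\tau_j=\tau+O(L^{-3})$, so
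$$\alpha_{g,j}=s_\ell\,(a_g+O(L^{-3})). \tag{4}$$
The *stretch* of a visit is the part of the path from its first switch to its last. It starts at the root for an initial visit, and extends to the gate for a visit that lasts to the end. Our choice of $\tau_j$ ensures the following.

> **(S)** On the stretch of a non-initial visit of $D$ to peg $i$, the sum of $P^i(x^{D,u})$ does not depend on $u$. Outside the stretches of its visits to $i$, the factors $1+\alpha^i$ of a legal disk cancel.

**Probes:** In the probe of $D$, we also multiply $p^d$ of the $j$th switch by $(1+\gamma)^{f_D(j)-f_D(j-1)}$. For the analysis, these extra factors get their own 0/1 variables $y$. In an actual policy, each of these variables equals the state of its switch. Let $F(x,y)$ be the sum of the passage objectives over the nodes before the gate.

**Gains:** Switch $e=(g,j)$ of a disk of size $\ell$ first receives the gain
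$$F(0,0)-F(\mathbf 1_e,0)+Ws_\ell^2\left(\tfrac12M_{gg}-\mu_g\left(j-\tfrac12\right)\right). \tag{5}$$
Let $V(x)$ be $F(x,0)-F(0,0)$ plus these gains for the switches that are on. We then add the *correction* $V(x^{D,j-1})-V(x^{D,j})$ to the $j$th switch in the first step of each disk $D$. Finally, each probe variable $y_e$ carries the gain $F(0,0)-F(0,\mathbf 1_e)$.

**The gate:** When off, the gate passes objective $d$ with probability $s_k$ and blocks the other passage objectives. When on, it blocks all of them and has gain $\beta=q^{G(L-1)}s_k(1+\gamma)^{\kappa-1}$.

For large $L$, all probabilities lie in $[0,1]$ and all gains are $o(1)$ in absolute value. Thus Assumption 1 holds with $C=3$. Only the final phase depends on the functions $f_D$.

### 4.4 Near-Optimal Policies Are Legal

In the next two propositions, $y$ and the gate state are arbitrary and held fixed.

**Proposition 3.** Suppose $D$ is legal and all switches of smaller disks are off. Then turning off the switches of $D$ does not change $Z$.

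**Proof.** Consider the stretch of a visit of $D$ to peg $i$. By (V), no other switch that is on changes objective $i$ inside it. No probe factor does either, since peg $d$ is empty during probes. The other variables therefore multiply $P^i$ by a common factor on the whole stretch, and this factor is 1 for the initial visit.

By (S), only the initial stretch and the gains of $D$ can respond to the digit $u$ of $D$. The gate does not respond, since peg $d$ is empty at the end. So the response is the same as when all other variables are zero. It is then $V(x^{D,u})$ plus the corrections, which sum to $-V(x^{D,u})$. ∎

**Proposition 4.** Suppose all switches of sizes below $\ell$ are off and some disk of size $\ell$ is illegal. Then the switches of size $\ell$ can be reset to make all disks of that size legal, increasing $Z$ by $\Omega(Ws_\ell^2)$.

**Proof.** Write $s=s_\ell$. For a step $g$ of this size, let $v_g$ count the switches that are on. Let $I_g$ count the pairs $j<j'$ with $(g,j)$ off and $(g,j')$ on. Make each disk legal with the digit $v_{g^\circ}$, and let $N\ge1$ be the number of switches changed. By Proposition 2 and integrality,
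$$N\le\sum_g\left(|v_g-v_{g^\circ}|+2I_g\right)=O\Big(\tfrac12Q(v)+\sum_g\mu_gI_g\Big). \tag{6}$$

First suppose that all other variables are zero and the gate is on. Expand $F(x,0)$ as a polynomial in the $O(L)$ switches of size $\ell$. Its linear terms are cancelled by (5). By (4), two switches in steps $g$ and $h$ have coefficient $Ws^2(M_{gh}+O(L^{-3}))$. Terms of higher degree total $O(W(Ls)^3)=O(Ws^2/L)$. Hence, up to an error of $O(Ws^2/L)$,
$$V(x)=Ws^2\Big[\sum_{g<h}M_{gh}v_gv_h+\sum_gM_{gg}\Big(\binom{v_g}{2}+\frac{v_g}{2}\Big)-\sum_g\mu_g\sum_j\left(j-\tfrac12\right)x_{g,j}\Big].$$
Since $\sum_j(j-\frac12)x_{g,j}=\frac12v_g^2+I_g$, this says
$$V(x)=-Ws^2\Big(\tfrac12Q(v)+\sum_g\mu_gI_g\Big)+O(Ws^2/L). \tag{7}$$
The bracket in (7) vanishes on legal vectors. In particular, each correction at this size is $O(Ws^2/L)$. By (6) and (7), the reset increases $Z$ by $\Omega(NWs^2)$.

Now restore the other variables, and flip the $N$ switches one at a time. Apart from its gain, a flip scales the contributions beyond the switch by $1+O(s)$. The larger disks, the probes and the gate alter the total of those contributions by
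$$O(WLs_{\ell+1}+WL\gamma+s_k)=O(Ws/\log L).$$
They therefore alter the increase in $Z$ by $O(NWs^2/\log L)$, which is of lower order. ∎

Let $Z_0$ be the value with all switches off and the gate on. It does not depend on the $f_D$. Let $\eta=\beta\gamma=\Theta(s_k^2L^{-7})$.

**Proposition 5.** Every illegal policy has $Z\le Z_0-s_k^2$. A legal policy with digits $(u_D)$ and the better gate state has
$$Z=Z_0+\eta\prod_Df_D(u_D)+O(\eta/L).$$

**Proof.** Hold $y$ and the gate fixed. For $\ell=1,\dots,k$, apply Proposition 4 if needed, then turn off the disks of size $\ell$ by Proposition 3. This ends at $x=0$. It preserves $Z$ if the policy was legal, and otherwise increases $Z$ by $\Omega(L^4s_k^2)$.

At $x=0$, the probe gains cancel the linear terms of $F(0,y)$. The remaining nonconstant terms total $O(W(L\gamma)^2)=O(\eta/L)$. For any $y$, the gate contributes $\beta+O(L\eta)$ in either state. This proves the first claim.

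For a legal policy, the probe factors multiply to $(1+\gamma)^A$, where $A=\sum_Df_D(u_D)\le\kappa$. The gate contributes $\beta$ when on and $\beta(1+\gamma)^{A-\kappa+1}$ when off. The larger of these is $\beta+\eta$ if $A=\kappa$, and $\beta$ otherwise. ∎

## 5 Lower Bounds for Weighted Sums

Both proofs take $\epsilon=L^{-2k-22}$, so that $\epsilon\le\eta L^{-6}$ for large $L$.

### 5.1 The Size of Convex Pareto Sets

**Theorem 3.** For every $m\ge4$ and $\delta>0$, there are arbitrarily small $\epsilon$ and paths with at most $\epsilon^{-\delta}$ nodes on which every $\epsilon$-convex Pareto set has at least $\epsilon^{-(m-3)/2+\delta}$ policies. The paths have $m-1$ passage objectives with unit rewards and one additive objective with rewards in $[1,3]$.

**Proof.** Take all $f_D=0$, and cut the path at the node where the final phase begins. Our instance is the part that starts at this node.

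For digits $u=(u_D)$, set the discarded part legally. Let $\lambda(u)$ consist of the resulting $d$ probabilities of reaching the cut, followed by a 1. Then $\langle\lambda(u),z\rangle$ on our instance equals $Z$ on the whole path, up to a term that depends only on $u$.

An $\epsilon$-optimal policy for $\lambda(u)$ therefore gives $Z\ge Z_0-O(\eta/L)-O(\epsilon L^4)>Z_0-s_k^2$. By Proposition 5, the combined policy is legal. Every disk has steps on both sides of the cut, so the policy on our instance has digits $u$. Thus
$$L^{\kappa}=\epsilon^{-k(m-3)/(2k+22)}$$
different policies are needed, while $n=O(L^4)$. Choose $k$ large, and then let $L$ grow. ∎

### 5.2 The Time for One Weighted Sum

A *branching program* is an acyclic graph with a start node, an accepting sink and a rejecting sink. Each other node, and the start node, reads one input bit to choose its successor. The program is *satisfiable* if some input leads to the accepting sink.

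**Theorem 4.** Fix $m\ge4$ and $0\le b<(m-3)/2$. Suppose an $\epsilon$-optimal policy for $z^1+\dots+z^m$ can be found in time $\epsilon^{-b}$ times a polynomial in the input length, on binary trees with rewards in $[1,3]$. Then there is $\delta>0$ such that, for every fixed integer $a\ge1$, satisfiability of branching programs with $\nu$ variables and at most $\nu^a$ nodes can be decided in time $O(2^{(1-\delta)\nu})$.

**Proof.** We verify a computation by repeated subdivision, following Nepomnjaščiĭ (1970). Give the sinks self-loops, and put $B=\lceil\sqrt\nu\rceil$ and $t=2a$. An input is accepted exactly when its walk of $B^t$ transitions ends at the accepting sink.

*Digits.* Let $k=k_0+t$ for a large constant $k_0$, and let $\log_2L=\lceil\nu/(k_0(m-3))\rceil+1$. The nonzero digits of the disks of size at most $k_0$ encode blocks of the input. For $j=1,\dots,t$, the nonzero digits of one disk of size $k_0+j$ encode a list of $B+1$ program nodes, called list $j$. A list needs only $O(\sqrt\nu\log\nu)$ bits.

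*Challenges.* A challenge is a sequence $\chi=(\chi_1,\dots,\chi_t)$. Here $\chi_j=(i_j,v_j,w_j)$ consists of an index $1\le i_j\le B$ and two program nodes. Let $v_0$ be the start node and $w_0$ the accepting sink. The challenge is *passed* if all digits are nonzero and:

- each list $j$ starts with $v_{j-1}$, ends with $w_{j-1}$, and has $(v_j,w_j)$ as its $i_j$th consecutive pair;
- the program goes from $v_t$ to $w_t$ in one transition on the input.

Each condition concerns one disk, so passing has the form $\prod_Df_D(u_D)=1$. Let $Z_\chi$ be the objective of the corresponding path from Section 4. Pad the range of $\chi_j$ to a power of two $J$ with values that always fail. Then $J^t$ is polynomial in $\nu$, hence in $\log L$.

*The tree.* All these paths agree before the final phase. Merge them into a tree that branches on $\chi_j$ just after phase $k_0+j$. To do so, replace the first $\log_2J$ idle edges of that phase's last step by a complete binary tree. Its edges pass each passage objective with probability $1/2$. Halve each gain once for every such edge before it. The weight of each node is then the fraction of paths that contain it, so
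$$z^1+\dots+z^m=\text{constant}+J^{-t}\sum_\chi Z_\chi .$$
The tree has $O(L^4J^t)$ nodes. An $\epsilon$-optimal policy thus maximizes $\sum_\chi Z_\chi$ to within $O(\epsilon L^4J^{2t})=o(\eta)$.

By Proposition 5, one illegal path costs $\Omega(L^7\eta)$, which exceeds what all other paths can gain. On legal paths, the error terms total $O(J^t\eta/L)=o(\eta)$. So the policy is legal on every path and passes as many challenges as possible.

A disk of size $\ell$ takes its first step in phase $\ell$. Legal policies therefore choose one input, and choose each list $j$ as an arbitrary function of $\chi_1,\dots,\chi_{j-1}$. Given these, at most $B$ values of $\chi_j$ agree with the list. Hence at most $B^t$ challenges are passed. Equality means that the lists assemble into an accepting walk, and any accepting walk supplies such lists. Counting the passed challenges therefore decides satisfiability.

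*Running time.* Each $\tau_j$ is an $O(1)$-Lipschitz function of each earlier one, and all other parameters are explicit. Computing with $L^2$ bits thus gives every parameter to within $2^{-L}$, which has a negligible effect on the estimates above. The instance is built in time $L^{O(1)}$, with an exponent independent of $k$ and $a$.

The total time is at most $L^{2b(k_0+t)+O(1)}$, where the $O(1)$ depends only on the assumed algorithm. As $k_0$ grows, the coefficient of $\nu$ in the binary logarithm of this bound tends to $2b/(m-3)$. Any positive $\delta<1-2b/(m-3)$ will do. ∎

**Remark:** For energy, Wu et al. also bound the ratio between the largest and smallest dam output. To meet that condition, split objective $m$ into two additive objectives of equal weight. An edge with gain $\varphi$ adds $2+\varphi$ to the first when on, and 2 to the second when off. The bounds of Theorems 3 and 4 then hold for $m\ge5$ with exponent $(m-4)/2$ and $C=4$.

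## 6 Conclusions

On binary trees with bounded rewards, the exponent $2m$ of the FPTAS of Wu et al. can be halved, but it cannot fall below $m-1$. Asking only for weighted sums halves it again. In the general model that is the limit, up to an additive 1: unconditionally for the number of policies, and for the time to find one policy unless branching-program satisfiability has a much faster algorithm. The gap of 1 comes from the two spare pegs of the game. The exact exponent remains open, and our construction gives no bound for $m\le3$.
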